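# False limits and undecidable local convergence of derivative-free iterative methods with vector coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhanlav and Otgondorj proposed derivative-free iterations for nonlinear systems whose coefficients are built from componentwise quotients of residuals, and stated local orders from four to eight. We study what such iterations can guarantee on coupled systems in exact arithmetic. For all polynomial coefficients that satisfy their fourth- or sixth-order conditions, including those of their methods M4, M6, M7 and M8, we construct a polynomial system in $\mathbb R^8$ with a simple root that attracts no infinite orbit. From almost every nearby starting point the iteration converges to one and the same non-root. In their rational two-step family we find exactly which members converge locally on all smooth systems, and these have worst-case order two. Finally, for polynomial coefficients over $\mathbb Q$, it is undecidable whether the basin of a simple root of a given polynomial system, of unrestricted dimension, has density one or density zero at the root.

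*Mathematics Subject Classification:* 65H10, 03D35.

*Key Words and Phrases:* Derivative-free iterations, Vector coefficients, Local convergence, False limit, Undecidability.

## 1. Introduction

Several recent methods for a system $F(x)=0$ carry scalar weight functions over to $\mathbb R^n$ by multiplying and dividing vectors componentwise [1–3]. Zhanlav and Otgondorj [1] give derivative-free methods of this kind with one matrix inversion per step, and state necessary and sufficient conditions for local orders four to eight. Their test systems are cyclic and are started from vectors with equal components, so the tests run a scalar iteration. Their argument for coupled systems identifies a matrix that sends $F(x)$ to $F(y)$ with the componentwise quotient $F(y)/F(x)$, although the two act differently on other vectors. One may still hope for a repair through other coefficients, a lower order, convergence from most starting points, or a computable criterion on $F$. This paper shows how far such repairs can go.

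The earlier limitations known to us are of a different kind. The Kung–Traub bound [4], proved in [5], and its version for systems [6] limit the order in terms of the number of evaluations. Scalar methods can lose order on systems through the choice of divided difference [7]. McMullen's theorem [8] and the undecidability of Newton basins over the reals [9] concern global behavior, and a simple root still attracts a neighborhood in those settings. The failures below occur arbitrarily close to a simple root.

Our undecidability proof uses three known ideas: simulation of machines by piecewise affine maps [11, 12], passage from rational to piecewise linear maps by logarithms [13], and production of monomials by differences of a single nonlinear function [14].

Section 2 introduces systems on which the iteration can be written down exactly. Section 3 constructs the false limits and settles the rational two-step family. Section 4 proves undecidability. Section 5 gives a planar example that can be checked by hand.

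## 2. Derivative-free iterations with vector coefficients

For $\gamma\neq0$, one step $x\mapsto x^+$ of the iterations in [1] is
$$
\begin{aligned}
w&=x+\gamma F(x),\qquad D=[x,w;F],\qquad y=x-D^{-1}F(x),\\
z&=y-T(\Theta,r)\,\bigl(D^{-1}F(y)\bigr),\qquad x^+=z-H(\Theta,r,S)\,\bigl(D^{-1}F(z)\bigr),
\end{aligned}\tag{2.1}
$$
where
$$\Theta=\frac{F(y)}{F(x)},\qquad r=\frac{F(y)}{F(w)},\qquad S=\frac{F(z)}{F(y)}.$$
The quotients, the functions $T,H$ and the products with them are taken componentwise.

We call $T,H$ *admissible* if they are real rational functions, regular at the origin, with
$$
T=1+\Theta+r+O(\Theta^2+r^2),\qquad H=0\ \text{ or }\ H=1+\Theta+r+O(\Theta^2+r^2+|S|).\tag{2.2}
$$
These are conditions (2.8) and (3.4) of [1]. Put $\sigma=1$ in the two-step case $H=0$, and $\sigma=2$ otherwise. The methods M4, M6, M7 and M8 of [1, Table 5] have admissible polynomial coefficients.

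An *orbit* is an infinite sequence $x_{k+1}=x_k^+$ in which no singular matrix or division by zero occurs. Our examples are additively separable, $F_i=\sum_jf_{ij}(x_j)$. For them the integral and the coordinatewise divided differences coincide, with $D_{ij}=f_{ij}[x_j,w_j]$.

The iteration with parameter $\gamma$ for $F/\gamma$ is the iteration with parameter $1$ for $F$, so we take $\gamma=1$ in all constructions. We write $a\asymp b$ if $|a/b|$ lies between two positive constants.

Consider first the scalar function $G(t)=t+t^2$, and mark the quantities of one step by a bar. With $\delta=1+t+\bar w$, we have
$$
\begin{aligned}
&\bar w=2t+t^2,\qquad \bar y=t\bar w/\delta,\qquad \bar\Theta=G(\bar w)/\delta^2\sim2t,\qquad \bar r=G(t)/\delta^2\sim t,\\
&v:=G(\bar y)/\delta\sim2t^2,\qquad \bar z=\bar y-\bar Tv,\qquad \bar S=1-\bar T(1+\bar y+\bar z)/\delta.
\end{aligned}
$$
The new point is $g(t)=\bar z-\bar H\tilde v$, where $\tilde v=\bar Sv$. By (2.2), $\bar S=O(t^2)$, so $\bar z$, $\tilde v$ and $g$ are $O(t^4)$. The same formulas are regular at $t=-1$ and give $g(-1)=-1$. Thus $g$ is a nonconstant rational function, and
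$$g(t)\asymp t^K\quad\text{for an integer }K\ge4.\tag{2.3}$$
In particular $0<|g(t)|\le|t|^3$ for small $t\ne0$.

Now take unknowns $x=(t,s,u,q,p)$ with $t,s\in\mathbb R$ and $u,q,p\in\mathbb R^m$. A *cell* consists of a separable polynomial $E_i(t,u)=u_i+(\text{terms of degree}\ge2)$, called its *residual*, and a linear form
$$L_i=c_iG(t)+\sum_jc_{ij}E_j .$$
From $m$ cells we build the system
$$
F=\bigl(G(t),\ G(s),\ (G(t)+q_i)_i,\ (L_i+p_i)_i,\ (E_i+G(s))_i\bigr).\tag{2.4}
$$
The order of the equations matters, because each unknown takes its coefficients from the equation in the same position.

For a polynomial $\varphi(t)$, put $\hat\varphi=(\bar y-t)(\bar y-\bar w)\,\varphi[t,\bar w,\bar y]$ and
$$
\begin{aligned}
\mathcal E_\varphi(t,\Theta,r)={}&(1-H)\bigl\{(1-T)\hat\varphi+T\varphi[t,\bar w]v+\varphi(\bar z)-\varphi(\bar y)\bigr\}\\
&+H\varphi[t,\bar w]\tilde v+\varphi(g(t))-\varphi(\bar z),
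\end{aligned}\tag{2.5}
$$
where $T=T(\Theta,r)$ and $H=H(\Theta,r,\bar S)$. This expression is linear in $\varphi$.

**LEMMA 1.** *The origin is a simple root of (2.4). One step gives $t^+=g(t)$, $s^+=g(s)$ and $q^+=p^+=0$. The unknown $u_i$ has the coefficients $T(\Theta_i,r_i)$ and $H(\Theta_i,r_i,\bar S)$, where*
$$
\Theta_i=\frac{G(\bar y)}{G(t)+q_i},\qquad r_i=\frac{G(\bar y)}{Z_i},\qquad Z_i=G(\bar w)+q_i+p_i+L_i(x).\tag{2.6}
$$
*If $E_i=u_i+\varphi(t)$, then $E_i(y)=\hat\varphi$ and $E_i(x^+)=\mathcal E_\varphi(t,\Theta_i,r_i)$.*

*Proof.* We have $F=A\tilde F$, where $A$ is a constant invertible matrix and $\tilde F=(G(t),G(s),E,q,p)$. Since $\tilde F'(0)=I$, the root is simple. The matrix $A$ cancels in $D^{-1}F$. Hence the $q$- and $p$-components of $y$ vanish, and so do all later corrections to them. The unknowns $t$ and $s$ follow the scalar iteration. The $q_i$-component of $w$ is $q_i+L_i(x)+p_i$, which gives (2.6).

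Let $E_i=u_i+\varphi(t)$. The first substep gives
$$E_i(y)=\varphi(\bar y)-\varphi(t)-\varphi[t,\bar w](\bar y-t)=\hat\varphi .$$
The $u_i$-component of $D^{-1}F(y)$ is $\hat\varphi-\varphi[t,\bar w]v$, so $E_i(z)$ is the expression in braces in (2.5). The $u_i$-component of $D^{-1}F(z)$ is $E_i(z)-\varphi[t,\bar w]\tilde v$, which gives (2.5). $\square$

Thus $(t,u,q,p)$ obeys a *reduced recursion* that involves neither $s$ nor the coefficients of $q$ and $p$. The only purpose of $s$ is to prevent accidental breakdown.

**LEMMA 2.** *Let $T,H$ be polynomials, or let $H=0$ and $T=\tau(\Theta+r)$. Suppose that the reduced recursion has one infinite solution along which every $L_i+p_i$ is nonzero at each $x_k$ and $y_k$. Then the orbit exists for almost every $x_0\in\mathbb R^{3m+2}$.*

*Proof.* Fix this solution and vary $s_0$. Each $s_k$ is a nonconstant rational function of $s_0$. Apart from $\delta(s_k)$, each remaining denominator is a constant plus one of $G(s_k)$, $G(\bar w(s_k))$, $G(\bar y(s_k))$. It therefore vanishes for only finitely many $s_0$.

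In the second case we must also avoid the poles of $\tau$. For the equation $L_i+p_i$, the ratio $\Theta$ is independent of $s_k$ and $r$ is not. For the equations $G(s)$ and $E_i+G(s)$, we have $\Theta+r=1-2/s_k+O(s_k^{-2})$ as $s_k\to\infty$. So $\Theta+r$ is nonconstant in each case.

Hence at least one orbit exists. For each $k$, the starting points from which $k$ steps are defined then form a nonempty Zariski open set, and its complement has measure zero. $\square$

We next describe $\mathcal E_\varphi$ for small and for large ratios. Put
$$\psi_j(t,Z)=\mathcal E_{t^j}\bigl(t,\bar\Theta,G(\bar y)/Z\bigr).$$

**LEMMA 3.** *Let $j\ge2$.*

*(i) The function $t^{-j-\sigma}\mathcal E_{t^j}(t,\alpha t,\beta t)$ is analytic near the plane $t=0$. On this plane it equals $\lambda_j(\alpha+\beta)$, where*
$$\lambda_j(\kappa)=2(-\kappa)^{\sigma-1}\bigl(2^j-1-(2^{j-1}-1)\kappa\bigr).$$
*In particular $\lambda_j(1)\ne0$ and $\lambda_j'(1)\ne0$.*

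*(ii) Let $T,H$ be polynomials. Then $\mathcal E_{t^j}=O(t^j)$ for bounded $\Theta,r$. There are integers $e\ge1$ and $\nu\ge0$, independent of $j$, and constants $C_{j,d}\ne0$ such that, for $d\ge0$ and $0<|Z|\le|t|^{\nu+1}$,*
$$\partial_Z^d\psi_j(t,Z)=C_{j,d}\,t^{j+\nu}Z^{-e-d}\,(1+O(t)).\tag{2.7}$$

*Proof.* For $\varphi=t^j$ we have $\hat\varphi\sim2(2^{j-1}-1)t^j$ and $\varphi[t,\bar w]v\sim2(2^j-1)t^{j+1}$. The terms $\varphi(\bar y)$ and $\varphi(\bar z)$ are $O(t^{j+2})$. For bounded $H$, the second line of (2.5) is $O(t^{j+3})$. In (i), $T=1+(\alpha+\beta)t+O(t^2)$, and the same holds for $H$ if $\sigma=2$. This proves (i) and the first claim of (ii).

Regard $(1-T)(1-H)$, with $\Theta=\bar\Theta$ and $S=\bar S$, as a polynomial in $r$ whose coefficients are analytic in $t$. By (2.2), its degree $e$ exceeds the degree of the nonzero polynomial $1-H$. Let its leading coefficient vanish to order $\nu_0$.

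The coefficient of $r^e$ in (2.5) is this leading coefficient times $\hat\varphi-\varphi[t,\bar w]v\asymp t^j$. All other coefficients are $O(t^j)$. So $\psi_j$ is a polynomial of degree $e$ in $1/Z$, with leading coefficient $\asymp t^{j+\nu}$, where $\nu=\nu_0+2e$. In $\psi_j$ and its derivatives, the lower terms have relative size $O(Z/t^\nu)=O(t)$. $\square$

The next lemma is the main device. It makes the iteration itself steer the denominator $Z_i$ to a prescribed value.

**LEMMA 4.** *Let $\zeta(t)=O(t^2)$ be analytic and $N\ge3$. There is a polynomial $\varphi=O(t^{2K-\sigma})$ such that the cell $E=u+\varphi(t)$, $L=-4G$ satisfies*
$$Z_\zeta:=G(\bar w)-2G(t)+E=\zeta(t)+O(t^N)\tag{2.8}$$
*at every $x_k$ with $k\ge2$, whenever $t_0\neq0$ is small. If $\zeta=O(t^3)$, the coefficient of $t^{2K-\sigma}$ in $\varphi$ is nonzero.*

*Proof.* For $k\ge2$ we have $q=p=0$ at $x_{k-1}$. The ratios of this cell are then analytic functions of $t'=t_{k-1}$ alone, with $\Theta\sim2t'$ and $r\sim-t'$. By Lemma 3(i), a term $t^j$ of $\varphi$ contributes to $E(x_k)$ a power series in $t'$ with leading term $\lambda_j(1)t'^{\,j+\sigma}$.

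Since $G(\bar w)-2G(t)\sim3t^2$, the required value of $E$ is $O(t^2)$. After substituting $t=g(t')$, it is a power series in $t'$ of order at least $2K$, and of order exactly $2K$ if $\zeta=O(t^3)$. We match its terms of degree below $KN$ one at a time. $\square$

We call this cell a *reference* for $\zeta$ with accuracy $N$. Let $A$ be a linear form in the residuals. By (2.6), any cell with $L_i=-2G+E+A$ has
$$\Theta_i=\bar\Theta,\qquad Z_i=Z_\zeta+A\qquad\text{at every }x_k,\ k\ge1.\tag{2.9}$$

## 3. Two- and three-step iterations with a false limit

We say that an iteration has a *false limit* on a system with a simple root at the origin if:

1. the orbit exists for almost every $x_0$;
2. there is a point $\bar x$ with $F(\bar x)\neq0$ such that every orbit starting in some neighborhood of the origin converges to $\bar x$.

In that case no orbit, from any starting point, converges to the origin, since it would have to enter this neighborhood.

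**THEOREM 1.** *For all admissible polynomials $T,H$ and every $\gamma\ne0$, the iteration (2.1) has a false limit on a polynomial system in $\mathbb R^8$ that is affine in six of the unknowns.*

*Proof.* Take $m=2$, $N\ge\nu+2$ and $j=eN-\nu$. Let the first cell be a reference for $t^N$ with accuracy $N+1$. Let the second be
$$E_2=u_2+t^j/C_{j,0},\qquad L_2=-2G+E_1 .$$
Consider an orbit with small $t_0,s_0$. By (2.7)–(2.9), for $k\ge2$,
$$E_2(x_{k+1})=t_k^{\,j+\nu-eN}(1+O(t_k))=1+O(t_k).$$
So $u_2\to1$, while all other unknowns tend to zero. At the limit, the component $E_2+G(s)$ of $F$ equals $1$.

For existence, start the reduced recursion with $q=p=0$, $t_0=g(t')$ for a small $t'\ne0$, and the value of $E_1$ produced from $t'$ in Lemma 4. Then (2.8) holds for all $k\ge0$, so $Z_1\sim-2t$ and $Z_2\sim t^N$ never vanish. Also $L_i\sim c_it$ at $x_k$ and $L_i\sim2c_it^2$ at $y_k$, with $c_1=-4$ and $c_2=-2$. Lemma 2 applies. $\square$

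**REMARK 1.** The theorem covers M4, M6, M7 and M8, so Theorems 1, 4 and 6 of [1] do not hold for general coupled systems. The stopping rule of [1] tests only $\|x_k-x_{k-1}\|$ and would accept the false limit.

We now turn to two-step iterations with rational coefficients.

**THEOREM 2.** *Let $\gamma\ne0$, $H=0$ and $T=\tau(\Theta+r)$, where $\tau$ is a real rational function with $\tau(0)=\tau'(0)=1$.*

*(i) If $\tau$ is unbounded on $\mathbb R$, the iteration has a false limit on a polynomial system in $\mathbb R^8$.*

*(ii) If $\tau$ is bounded, then $\|x^+-x^*\|=O(\|x-x^*\|^2)$ near a simple root $x^*$ of any $C^2$ system, whenever the step is defined. On some polynomial system in $\mathbb R^8$ with a simple root at the origin, almost every orbit exists, and every orbit converging to the origin has order exactly two.*

*Proof.* In both examples the first cell is a reference for a function $\zeta$, with accuracy $5$, and $L_2=-2G+E_1$. Existence of almost all orbits follows as in Theorem 1, with $u_2$ started small in (ii).

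(i) The function $\tau$ has a pole, of some order $e'$, at a real point $l_0\ne0$ or at infinity. Take
$$\zeta=\frac{G(\bar y)}{l_0-\bar\Theta+t^2}\qquad\text{or}\qquad\zeta=t^4,$$
respectively. For $k\ge2$ the second cell has $\Theta+r=l_0+t^2+O(t^3)$ or $\Theta+r\sim2t^{-2}$. In both cases $T\sim ct^{-2e'}$ with $c\neq0$. By (2.5), $\mathcal E_{t^{2e'}}$ tends to a constant $c'\ne0$. With $E_2=u_2+t^{2e'}/c'$ we again get $u_2\to1$.

(ii) Put $h=\|x-x^*\|$. Then $D=F'(x^*)+O(h)$, so $y-x^*$ and $D^{-1}F(y)$ are $O(h^2)$. The first claim follows because $T$ is bounded.

For the example, choose $l_0\ne0$ with $\tau(l_0)\ne1$. Take $\zeta=G(\bar y)/l_0$ and $E_2=u_2+u_2^2+t^2$. Along an orbit converging to the origin, the coefficient of $u_2$ tends to $\tau(l_0)$.

For $k\ge1$ the $u_2$-component of $w$ is $u_2+G(t)$. So the $u_2$-components of $y$ and of $D^{-1}F(y)$ both equal $u_2(u_2+t)+2t^2$, up to terms of third order. Therefore
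$$u_2^+=(1-\tau(l_0)+o(1))\,(u_2^2+u_2t+2t^2).$$
The quadratic form is positive definite, so $\log|u_{2,k}|\ge-C2^k$ for large $k$. By (2.3) and (2.8), all other unknowns are $o(u_{2,k})$. Hence $\|x_{k+1}\|/\|x_k\|^2\to|1-\tau(l_0)|\ne0$. $\square$

**REMARK 2.** The family (2.16) of [1] is
$$T=\frac{1+al+bl^2}{1+(a-2)l+dl^2},\qquad l=\frac{\Theta+r}2 .$$
It is bounded if $(a-2)^2<4d$. Otherwise all poles of this nonconstant function are real or infinite, so it is unbounded. The extensions of the methods of King, Kung–Traub and Maheshwari in [1] all fall in the second case.

For comparison, $T=1$ gives
$$z-x^*=D^{-1}\bigl(D-[y,x^*;F]\bigr)(y-x^*)=O(h^3).$$
So every member of the family has a worse guarantee than the iteration without a coefficient. Table 1 collects these results.

Table 1: Orders guaranteed on all smooth systems

| Coefficients | Order stated in [1] | Guaranteed |
|---|---|---|
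| $T=1$, $H=0$ | 3 | 3 |
| (2.16) of [1], $(a-2)^2<4d$ | 4 | exactly 2 |
| (2.16) of [1], $(a-2)^2\ge4d$ | 4 | no convergence |
| M4, M6, M7, M8 | 4, 6, 7, 8 | no convergence |

## 4. Construction of systems with undecidable local convergence

In this section $T,H$ are admissible polynomials. We ask whether the systems on which (2.1) converges from most nearby points can at least be recognized. A set has *density one* at the origin if the fraction of the ball $\|x\|<h$ that it occupies tends to $1$ as $h\to0$.

A two-counter machine has finitely many states and two counters with values in $\{0,1,2,\dots\}$. Its state, together with the information of which counters are zero, determines the next state and a change of each counter by $-1$, $0$ or $1$. By Minsky's theorem [10], it is undecidable whether a given machine halts when started with empty counters.

We call $\mathcal N:\mathbb R^\mu\to\mathbb R^\mu$ a *network* if each of its components has one of the forms
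$$\xi_{a_1}+\dots+\xi_{a_d}\quad(d\ge1),\qquad 2\min(\xi_a,\xi_{a'}),\qquad -e\,\xi_a.\tag{4.1}$$
Indices may be repeated, and $e$ is the integer of Lemma 3. We need a simulation that tolerates bounded errors at every step.

**LEMMA 5.** *From a two-counter machine one can compute a network $\mathcal N$, an integer vector $\xi^*$ and positive integers $B,\Lambda,P$, with $4\le\Lambda\le3^P$, that have the following property. For every $C$ and all sufficiently large $\omega$, each sequence with*
$$\|\xi^{(0)}-\omega\xi^*\|_\infty\le C,\qquad\|\xi^{(k+1)}-\mathcal N(\xi^{(k)})\|_\infty\le C$$
*satisfies $\|\xi^{(k)}\|_\infty\le B3^k\omega$ and $\xi_1^{(k)}\asymp\Lambda^{k/P}\omega$. The number $\xi^{(k)}_1$ is eventually positive if the machine halts, and always negative otherwise. The integer $P$ can be taken arbitrarily large without changing $\Lambda$.*

*Proof.* Label the halting state $1$ and make it absorbing. Label the other states $-1,-2,\dots$, with $-1$ the initial state. A point $\eta\in\mathbb R^3$ *codes* the state $\ell$ with counters $n_1,n_2$ if
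$$\max\bigl(|\eta_1-\ell|,\ |2^{n_1}\eta_2-1|,\ |2^{n_2}\eta_3-1|\bigr)\le\tfrac15.\tag{4.2}$$
Codes lie in the disjoint boxes
$$Q=[\ell-\tfrac15,\ell+\tfrac15]\times I_1\times I_2,\qquad I_1,I_2\in\{[0,\tfrac35],[\tfrac45,\tfrac65]\}.$$
The box determines the next state $\ell'$ and the counter changes $\epsilon_1,\epsilon_2$. Put $\Phi_Q(\eta)=(\ell',2^{-\epsilon_1}\eta_2,2^{-\epsilon_2}\eta_3)$ and define, componentwise,
$$\Phi(\eta)=\min_Q\bigl(\Phi_Q(\eta)+C_0\operatorname{dist}_\infty(\eta,Q)\bigr).$$
For a large computable integer $C_0$ we have $\Phi=\Phi_Q$ on each $Q$.

For $\chi>0$ put $f(\eta,\chi)=(\chi\Phi(\eta/\chi),\chi)$. This map is built from its arguments by rational linear combinations and minima. By induction on its expression, a positive integer multiple $\Lambda f$ is computed by a circuit with the gates (4.1). Indeed, sums supply positive integer multiples and so equalize scale factors, while the third gate supplies signs. We may take $\Lambda\ge4$. Using copies ($d=1$), we arrange the circuit in layers $0,\dots,P$ with $3^P\ge\Lambda$.

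Identify layer $P$ with layer $0$ to obtain $\mathcal N$, and let $\xi_1$ be the state coordinate of layer $0$. Let $\xi^*$ list the values of layers $0,\dots,P-1$ on the input $(-1,1,1,1)$.

A sequence as in the statement consists of $P$ interleaved runs of the circuit. Since the gates are Lipschitz, each run satisfies
$$(\eta^{i+1},\chi^{i+1})=\Lambda f(\eta^i,\chi^i)+O(1),\qquad(\eta^0,\chi^0)=\omega(-1,1,1,1)+O(1).$$
For large $\omega$ we get $\frac12\Lambda^i\omega\le\chi^i\le2\Lambda^i\omega$.

After $i$ machine steps the counters are at most $i$. So the error (4.2) of $\eta^i/\chi^i$ grows in round $i$ by at most $O(2^i/\chi^{i+1})=O(2^{-i}/\omega)$. The total is $O(1/\omega)$. By induction, $\eta^i/\chi^i$ codes the $i$th configuration for every $i$.

At time $k$ each run has completed $k/P$ rounds, up to an error of one. Codes are bounded, and their first coordinate has modulus at least $4/5$. The assertions follow, with $B$ computed from $\Lambda$, the number of states and the Lipschitz constants of the gates. $\square$

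**THEOREM 3.** *Fix admissible polynomials $T,H$ with rational coefficients, and a rational $\gamma\neq0$. From a two-counter machine one can compute a polynomial system over $\mathbb Q$, affine in all but two unknowns, with a simple root at the origin. The orbit exists for almost every $x_0$, and for all $x_0$ in a set of density one at the origin,*

* *$x_k\to0$ if the machine does not halt;*
* *$\|x_k\|\to\infty$ if it halts.*

*Consequently no algorithm decides whether the basin of a simple root has density one at the root, even when the density is known to be zero or one.*

*Proof.* **The system.** Take the data of Lemma 5, put $b=B+1$, and let $M$ be a large integer. In exponents, $O(1)$ denotes a quantity independent of $M$. The requirements on $M$ below are finitely many linear inequalities, so $M$ is computable.

Take two identical references $E_-,E_-'$ for $t^{M-b}$ and one reference $E_+$ for $t^{M+b}$, all with accuracy $M+b+1$. Their coefficients are rational and computable. Let $Z_\pm$ be the quantities (2.8) of $E_\pm$.

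For a linear form $A$ in the residuals, let $\langle j,\pm,A\rangle$ denote the residual of a new cell with $\varphi=t^j$ and $L=-2G+E_\pm+A$. Define $\langle j,0,A\rangle$ in the same way with $L=-4G+A$. As a polynomial, a residual does not depend on its form $L$, so the following definitions are not circular.

To the $i$th component of $\mathcal N$ we attach a *register* $R_i=W_i+V_i$. The term $W_i$ performs the gate.

1. For $\xi_{a_1}+\dots+\xi_{a_d}$, put $j_d=(K+e)M-\nu-(e+d)b$ and
$$W_i=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\Bigl\langle j_d,-,\sum_{l\in I}R_{a_l}\Bigr\rangle .$$
2. For $2\min(\xi_a,\xi_{a'})$, let $W_i$ be the sum of the two expressions given by rule 1 for $\xi_a+\xi_a$ and $\xi_{a'}+\xi_{a'}$.
3. For $-e\xi_a$, put $W_i=\langle(K+e)M-\nu,+,R_a\rangle$.

The term $V_i$ loads the initial value:
$$V_i=\langle j,0,E_--E_-'\rangle-\langle j,0,0\rangle,\qquad j=KM+\xi_i^*-\sigma-1 .$$
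Finally, add an output cell $U=\langle eM-\nu,+,R_1\rangle$. Let $F$ be the system (2.4) of all these cells.

**The first step.** Let $x_0=h\theta$ with $h\to0$. From now on, constants may depend on $F$ and $\theta$, but not on $h$ or $k$.

For almost every direction $\theta$, the denominators in (2.6) are $\asymp h$. The quotients $\Theta_i/t_0$ and $r_i/t_0$ then have finite limits, whose sum we call $\kappa_i(\theta)$. The rational function $\kappa_i$ depends on the $p_i$-coordinate of $\theta$ and on no other $p$-coordinate.

By Lemmas 3(i) and 4, the residual of a reference at $x_1$ is
$$\bigl(a\,\lambda_{2K-\sigma}(\kappa_i)+o(1)\bigr)t_0^{2K},\qquad a\ne0 .$$
Hence, for almost every $\theta$,
$$Z_\pm\asymp t_1^2,\qquad E_--E_-'\asymp t_1^2\qquad\text{at }x_1.\tag{4.3}$$
All other residuals are $o(t_1^2)$ there.

**The second step.** By (2.9) and (4.3), the cells of $W_i$ have bounded ratios at $x_1$. Lemma 3(ii) gives
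$$W_i(x_2)=O\bigl(t_1^{(K+e)M-O(1)}\bigr).$$
The two cells of $V_i$ have the same ratio $\Theta\sim2t_1$. Their values of $r/t_1$ tend to $-1$ and, by (4.3), differ by a quantity $\asymp t_1$. Since $\lambda_j'(1)\ne0$, Lemma 3(i) gives $V_i(x_2)\asymp t_1^{KM+\xi_i^*}$. For large $M$ this dominates $W_i(x_2)$.

Define
$$X_i=R_i/t^M,\qquad \xi_i^{(k)}=-\log|X_i(x_{k+2})|,\qquad\omega=-\log|t_1| .$$
We have shown that $\xi^{(0)}=\omega\xi^*+O(1)$.

**The later steps.** At $x_k$ with $k\ge2$ we have $Z_\pm\sim t^{M\pm b}$ and $E_-=E_-'$. So $V_i=0$ from $x_3$ on. Suppose that, at such a point $x_k$,
$$|t|^B\le|X_i|\le|t|^{-B}\quad\text{for all }i.\tag{4.4}$$
Then $R_i=O(tZ_-)$ and $Z_+=O(tR_i)$. For rule 1, formulas (2.9) and (2.7) give
$$
\begin{aligned}
W_i^+&=R_{a_1}\cdots R_{a_d}\int_{[0,1]^d}\partial_Z^d\psi_{j_d}\Bigl(t,\ Z_-+\sum_l\vartheta_lR_{a_l}\Bigr)d\vartheta\\
&=C_{j_d,d}\,t^{KM}X_{a_1}\cdots X_{a_d}\,(1+O(t)).
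\end{aligned}
$$
For rule 2, the two summands have the same factor $C_{j_2,2}t^{KM}$ and cannot cancel. So $W_i^+\asymp t^{KM}(X_a^2+X_{a'}^2)$. For rule 3 and for the output, (2.7) gives
$$W_i^+\asymp t^{KM}X_a^{-e},\qquad U^+\asymp X_1^{-e}.\tag{4.5}$$
Since $(t^+)^M\asymp t^{KM}$, taking logarithms yields
$$\xi^{(k-1)}=\mathcal N(\xi^{(k-2)})+O(1),$$
with a bound independent of $k$.

A finite sequence of this kind extends to an infinite one, so the bound of Lemma 5 applies to it. As $-\log|t_{k+2}|\ge3^k\omega$, that bound gives (4.4) at $x_2$ and, by induction, at every later point.

**The limit.** All residuals except $U$ are $O(t_k^2)$, and $t_k,s_k\to0$. By (4.5),
$$|U(x_{k+3})|\asymp\exp\bigl(e\,\xi_1^{(k)}\bigr).\tag{4.6}$$
By Lemma 5, this tends to infinity if the machine halts, and to zero otherwise.

No form $L_i$ contains $U$, each has $c_i\in\{-2,-4\}$, and every $\varphi$ is $O(t^3)$. So $L_i\sim c_it$ at $x_k$ for $k\ge1$, and $L_i\sim2c_it^2$ at every $y_k$. At $x_0$ we have $L_i+p_i\ne0$ for almost every $\theta$ and small $h$. By Lemma 2, the full orbit exists outside a null set.

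Apart from this null set, the stated behavior holds on an initial segment of almost every ray. Dominated convergence in polar coordinates gives density one. Minsky's theorem gives the last assertion. $\square$

**REMARK 3.** For the methods of Theorem 3, even convergence from a set of density one guarantees no fixed order above one. Take a machine that never halts. By (4.6) and Lemma 5, the R-order is
$$\lim_{k\to\infty}\bigl|\log\|x_k\|\bigr|^{1/k}=\Lambda^{1/P},$$
which is arbitrarily close to $1$ for large $P$.

## 5. An explicit example

For M7 and M8, the quotient $S$ produces a simpler failure already in the plane.

**EXAMPLE 1.** Let $\gamma=1$, $c\ne0$ and
$$F(t,p)=(t+p+ct^5,\ \ t+t^2).$$
The origin is a simple root. For small $t\ne0$ and $|p|\le t^2$, the following hold with relative error $O(t)$ in each component:
$$F(x)\approx(t,t),\qquad F(w)\approx(3t,2t),\qquad F(y)\approx(30ct^5,2t^2).$$
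Thus the two components of $T$ are $1+O(t^4)$ and $1+3t+O(t^2)$. The vector $D^{-1}F(y)$ has the form $(v,-v+O(t^5))$ with $v\approx2t^2$. It follows that
$$z=(6t^3,0)+O(t^4),\qquad D^{-1}F(z)=(6t^3,0)+O(t^4),\qquad S\approx\Bigl(\frac1{5ct^2},\,3t\Bigr).$$
In both methods the first component of $H$ is $S_1(1+O(t))$, and the second is bounded. Hence
$$t^+=-\frac6{5c}\,t+O(t^2),\qquad p^+=O(t^4),$$
and the condition $|p|\le t^2$ is preserved near the root. For $c=2$, M7 and M8 converge from these points only linearly, with factor $3/5$. For $c=1$ they are repelled, with factor $6/5$.

## 6. Conclusions

No admissible polynomial choice of vector coefficients makes the iteration (2.1) locally convergent on all polynomial systems, even from almost every starting point. For such coefficients over $\mathbb Q$, no computable necessary and sufficient condition describes the systems on which it converges from a set of density one. In the rational two-step family, boundedness of the coefficient is exactly what restores local convergence, and the guaranteed order is then two.

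These are worst-case results in exact arithmetic, obtained on specially constructed systems, and the dimension in Theorem 3 grows with the machine. They do not affect the scalar orders. We have not treated the fifth-order scheme of [1], the methods built on it, or its non-polynomial three-step coefficients.

## References

1. Zhanlav, T., Otgondorj, Kh. (2025). Design and extension of higher-order derivative-free iterative methods for nonlinear systems. Published 22 December 2025.
2. Zhanlav, T., Otgondorj, Kh. (2025). Optimal eighth-order three-step iterative methods for solving systems of nonlinear equations. *Discrete and Continuous Models and Applied Computational Science*, 33(4), 389–403.
3. Dehghan, M., Shirilord, A. (2020). Three-step iterative methods for numerical solution of systems of nonlinear equations. *Engineering with Computers*, 38, 1015–1028.
4. Kung, H. T., Traub, J. F. (1974). Optimal order of one-point and multipoint iteration. *Journal of the ACM*, 21(4), 643–651.
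5. Colbrook, M. J. (2026). Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660.
6. Castro Marín, R. A. (2026). Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801.
7. Grau-Sánchez, M., Noguera, M., Amat, S. (2011). On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281.
8. McMullen, C. (1987). Families of rational maps and iterative root-finding algorithms. *Annals of Mathematics*, 125, 467–493.
9. Blum, L., Cucker, F., Shub, M., Smale, S. (1998). *Complexity and Real Computation*. Springer.
10. Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall, Chapter 14.
11. Koiran, P., Cosnard, M., Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 113–128.
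12. Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255, 687–696.
13. Tokihiro, T., Takahashi, D., Matsukidaira, J., Satsuma, J. (1996). From soliton equations to integrable cellular automata through a limiting procedure. *Physical Review Letters*, 76, 3247–3250.
14. Leshno, M., Lin, V. Ya., Pinkus, A., Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.
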